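\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\arXiv}[1]{\href{http://arxiv.org/abs/#1}{arXiv:#1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\mrk}{\operatorname{mrk}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\eps}{\varepsilon}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\bibaut#1{{\sc #1}}

\begin{document}

\title{On the Marginal Rank of $n\times n$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
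The marginal rank of a tensor $T$ is the least value of $\rk(T\oplus S)-\rk(S)$ over all tensors $S$. It equals the rank of $T$ exactly when Strassen's direct sum conjecture holds for $T$ and every partner $S$. For three-way tensors over an arbitrary field we prove an exact formula for the marginal rank, involving only spaces of dimension linear in the dimensions of $T$. For $n\times n$ matrix multiplication with $n\geq 3$ the marginal rank is $2n^2$, which is smaller than the rank. So the conjecture fails already when one summand is $3\times 3$ matrix multiplication, and over $\mathbb{C}$ the saving for $n\times n$ matrices is at least $n^2-o(n^2)$. The other summand is an explicit associative algebra, which is not a matrix algebra.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}
How many multiplications does a matrix product cost when it is computed together with another, unrelated, task? Let $K$ be a field and let $A,B,C$ be $K$-vector spaces of finite dimensions $a,b,c$. The \textit{rank} $\rk(T)$ of a tensor $T\in A\otimes B\otimes C$ is the least number of simple tensors with sum $T$. It counts the multiplications in an optimal bilinear algorithm for the map $T:A^*\times B^*\to C$. We write $M_n$ for the tensor of
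\[
\Mat_n(K)\times\Mat_n(K)\to\Mat_n(K),\qquad (X,Y)\mapsto XY.
\]
Computing two bilinear maps $T$ and $S$ on independent inputs amounts to computing $T\oplus S$. We define the \textit{marginal rank} of $T$ as
\[
\mrk(T)=\min_S\big(\rk(T\oplus S)-\rk(S)\big),
\]
where $S$ runs over the three-way tensors of all formats over $K$. Clearly $\mrk(T)\leq\rk(T)$, and the direct sum conjecture of \textit{V. Strassen} \cite{S1} asserts that equality always holds.

Equality is known when one of $a,b,c$ is at most two \cite{JT}, for several classes of small tensors \cite{BPR}, and for complex Hankel tensors \cite{Li}; see also \cite{R}. The conjecture was disproved over infinite fields by \textit{Y. Shitov} \cite{Sh}, whose argument is revisited in \cite{BF}. His counterexamples come from a dimension count in very large spaces, and they do not tell which tensors can occur as summands.

For matrix multiplication the question is tied to the history of lower bounds. \textit{A. Alder} and \textit{V. Strassen} \cite{AS} proved $\rk(M_n)\geq 2n^2-1$ in an additive form: taking the direct product with $\Mat_n(K)$ raises the complexity of any algebra by at least $2n^2-1$. Later \textit{M. Bl\"aser} obtained, over any field, the bounds $\frac52n^2-3n$ \cite{B} and
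\begin{equation}\label{blaser}
\rk(M_n)\geq 2n^2+n-2\qquad(n\geq3)
\end{equation}
\cite{B1}. Over $\mathbb C$, \textit{J.M. Landsberg} \cite{L} reached $3n^2-o(n^2)$, with an error term refined by \textit{A. Massarenti} and \textit{E. Raviolo} \cite{MR}. We show that the additive form is false for every bound larger than $2n^2$.

\begin{Theorem}\label{main}
Let $K$ be any field and let $n\geq3$. Then
\[
\mrk(M_n)=2n^2.
\]
Moreover there is an explicit unital associative algebra $\mathcal A_n$, of dimension polynomial in $n$ and with integer structure constants independent of $K$, whose multiplication tensor satisfies
\[
\rk(M_n\oplus\mathcal A_n)=\rk(\mathcal A_n)+2n^2<\rk(\mathcal A_n)+\rk(M_n).
\]
\end{Theorem}

For instance, a product of $3\times3$ matrices needs at least $19$ multiplications on its own, but only $18$ more when it is computed along with a product in $\mathcal A_3$. Over $\mathbb C$, by \cite{L,MR}, the saving is at least $n^2-o(n^2)$, which is asymptotically a third or more of the whole cost of $M_n$.

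The construction behind Theorem \ref{main} determines the marginal rank of every tensor. For a tensor $\Theta\in(A'\oplus A_0)\otimes(B'\oplus B_0)\otimes(C'\oplus C_0)$ put
\begin{equation}\label{sigma}
\sigma(\Theta)=\min_N\big(\dim N_A+\dim N_B+\dim N_C+\rk(\Theta\bmod N)\big).
\end{equation}
Here $N_A\subseteq A'\oplus A_0$ is a subspace with $N_A\cap A_0=0$, the same is required of $N_B$ and $N_C$, and $\Theta\bmod N$ is the image of $\Theta$ in the tensor product of the three quotients. We call $A_0,B_0,C_0$ the \textit{auxiliary spaces}. When they are zero, $\sigma$ is the slice rank $\srk$.

\begin{Theorem}\label{formula}
Let $T\in A\otimes B\otimes C$ be a tensor over any field, and let $A_0,B_0,C_0$ be spaces of dimension $a+b+c$. Then
\begin{equation}\label{mainformula}
\mrk(T)=\min\big(\rk(T-\Theta)+\dim A'+\dim B'+\dim C'-\sigma(\Theta)\big),
\end{equation}
where the minimum is over all subspaces $A'\subseteq A$, $B'\subseteq B$, $C'\subseteq C$ and all tensors $\Theta\in(A'\oplus A_0)\otimes(B'\oplus B_0)\otimes(C'\oplus C_0)$. The marginal rank is attained by a partner $S$ whose dimensions are bounded by a polynomial in $a+b+c$. Furthermore
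\begin{equation}\label{upper}
\mrk(T)\leq a+b+c-\srk(T).
\end{equation}
\end{Theorem}

Thus every tensor whose rank exceeds the right-hand side of (\ref{upper}) is a summand in a counterexample to Strassen's conjecture. This includes the general complex $n\times n\times n$ tensor for $n\geq6$. Formula (\ref{mainformula}) also makes it decidable, over $\mathbb C$, $\mathbb R$ and finite fields, whether a given tensor satisfies the conjecture with all partners; see Corollary \ref{cor}.

The lower bounds on $\mrk$ come from the substitution method, so the main work is to build the partner $S$. We replace each product in an algorithm for $T$ by many copies, perturbed by new variables whose signed sum is zero. The mixed terms with two factors from $T$ then cancel. The mixed terms with one factor from $T$ are absorbed by slices of rank one adjoined to $S$. This step is Shitov's idea \cite[Claim 5]{Sh}, and we give a version of it of polynomial size over any field. Finally, the splitting theorem of \textit{B. Lovitz} and \textit{F. Petrov} \cite{LP} shows that $S$ alone already needs nearly all of the perturbed products.

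Section \ref{pre} collects the tools and the facts on matrix multiplication that we need. Section \ref{adj} treats the adjunction of slices. Section \ref{kl} contains the Key Lemma, which constructs $S$, and the proofs of the two theorems.

\section{Preliminaries and Notation}\label{pre}
All spaces are finite dimensional over $K$, and a simple tensor is allowed to be zero. A \textit{projection} onto a subspace is any linear map to that subspace which is the identity on it. If $f=(f_A,f_B,f_C)$ is a triple of linear maps we write $fT$ for $(f_A\otimes f_B\otimes f_C)(T)$. We have $\rk(fT)\leq\rk(T)$, and the rank does not change when the ambient spaces are enlarged.

\subsubsection*{Substitution}
The next lemma is the classical substitution method, see for instance \cite{AFT}. It applies to each of the three factors.

\begin{Lemma}\label{subst}
Let $T\in(A_1\oplus A_2)\otimes B\otimes C$ and assume that the induced map $A_2^*\to B\otimes C$ is injective. Then there is a projection $\pi:A_1\oplus A_2\to A_1$ such that $\rk\big((\pi,\mathrm{id},\mathrm{id})T\big)\leq\rk(T)-\dim A_2$.
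\end{Lemma}
\begin{proof}
In a shortest decomposition of $T$ the $A_2$-components of the first factors span $A_2$. Choose terms for which these components form a basis, and let $\pi$ kill their first factors.
\end{proof}

\subsubsection*{Slice rank}
The slice rank $\srk(T)$ is the least value of $\dim N_A+\dim N_B+\dim N_C$ such that $T\bmod N=0$. Equivalently, it is the least total codimension of three subspaces of $A^*,B^*,C^*$ on whose product the trilinear form $T$ vanishes. If the auxiliary spaces in (\ref{sigma}) are zero, each term of a decomposition of $\Theta\bmod N$ can be removed by adding one vector to $N_A$. Hence $\sigma=\srk$ in that case. In general $\sigma(\Theta)\leq\rk(\Theta)$, by taking $N=0$.

Let $I_e=\sum_{i=1}^e u_i\otimes v_i\otimes w_i$ be the unit tensor. When we form $\Theta\oplus I_e$, the auxiliary spaces stay the same. For the slice rank the following lemma is a special case of \cite{G}.

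\begin{Lemma}\label{unit}
We have $\sigma(\Theta\oplus I_e)\geq\sigma(\Theta)+e$.
\end{Lemma}
\begin{proof}
By induction we may take $e=1$. Put $\hat A=A'\oplus A_0$, define $\hat B,\hat C$ likewise, and let $\tilde\Theta=\Theta+u\otimes v\otimes w$. Let $N$ attain $\sigma(\tilde\Theta)$. Then $\tilde\Theta$ is the sum of a tensor that vanishes modulo $N$ and of $r=\rk(\tilde\Theta\bmod N)$ simple tensors. We apply projections onto $\hat A,\hat B,\hat C$ to this expression.

If $N_A\subseteq\hat A$, every projection $\hat A\oplus Ku\to\hat A$ fixes $N_A$. Otherwise we choose one whose kernel lies in $N_A$. It maps $N_A$ onto $N_A\cap\hat A$, which has dimension $\dim N_A-1$ and still meets $A_0$ trivially. The same holds in the other two factors. Let $k$ be the number of factors in which the second case occurs.

If $k=1$ or $k=2$, in the remaining factors we send the new basis vector to zero. Then $\tilde\Theta$ is mapped to $\Theta$, and $\sigma(\Theta)\leq\sigma(\tilde\Theta)-k$. If $k=3$, the image of $\tilde\Theta$ differs from $\Theta$ by a simple tensor, and $\sigma(\Theta)\leq\sigma(\tilde\Theta)-3+1$. If $k=0$, the coefficient of $u\otimes v\otimes w$ shows that one of the $r$ simple tensors has its first factor outside $\hat A$. We kill that factor, send $v$ and $w$ to zero, and get $\sigma(\Theta)\leq\sigma(\tilde\Theta)-1$.
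\end{proof}

\subsubsection*{Families of vectors}
We use two results from the literature, both valid over any field. The first is the matroid union theorem \cite[Section 11.3]{O}.

\begin{Lemma}\label{union}
Let $(v^k_i)_{i\in E}$, for $k=1,\dots,p$, be finite families of vectors, and let $r_k(F)$ be the dimension of the span of $(v^k_i)_{i\in F}$. The maximum of $|J_1|+\dots+|J_p|$, over pairwise disjoint $J_k\subseteq E$ such that each $(v_i^k)_{i\in J_k}$ is independent, equals
\[
\min_{F\subseteq E}\big(|E\setminus F|+r_1(F)+\dots+r_p(F)\big).
\]
\end{Lemma}

The second is the splitting theorem of \cite{LP}. Let $x_i\otimes y_i\otimes z_i$, $i\in E$, be at least two non-zero simple tensors, and let $d_1,d_2,d_3$ be the dimensions of the spans of the $x_i$, the $y_i$ and the $z_i$. The theorem says that if these tensors span a space of dimension at most $d_1+d_2+d_3-3$, then $E$ is the disjoint union of two non-empty parts whose spans meet only in zero.

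\begin{Lemma}\label{split}
In this notation, assume that $\sum_{i\in E}x_i\otimes y_i\otimes z_i=0$ and that no proper non-empty subsum vanishes. Then $d_1+d_2+d_3\leq|E|+1$.
\end{Lemma}
\begin{proof}
If $E$ split, the sum over each part would vanish. So the tensors span a space of dimension at least $d_1+d_2+d_3-2$. As they are dependent, this dimension is at most $|E|-1$.
\end{proof}

\subsubsection*{Matrix multiplication}
We identify $M_n$ with the trilinear form $\tr(XYZ)$. Its slice rank is known \cite[Remark 4.9]{BC}; we include the short argument.

\begin{Lemma}\label{slice}
We have $\srk(M_{n_1}\oplus\dots\oplus M_{n_t})=n_1^2+\dots+n_t^2$.
\end{Lemma}
\begin{proof}
Only the inequality $\geq$ needs a proof. Regard $X,Y,Z$ as block diagonal matrices, and suppose that $\tr(XYZ)=0$ on a product of subspaces $\mathcal X\times\mathcal Y\times\mathcal Z$. Choose real numbers $\alpha_i,\beta_j,\gamma_k$ that are linearly independent over $\mathbb Q$. Give the positions $(i,j)$ of $X$, $(j,k)$ of $Y$ and $(k,i)$ of $Z$ the weights $\alpha_i-\beta_j$, $\beta_j-\gamma_k$ and $\gamma_k-\alpha_i$. The leading position of a non-zero matrix is its non-zero position of largest weight. The elements of a subspace of dimension $e$ have exactly $e$ leading positions in all.

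Every monomial of $\tr(XYZ)$ has weight zero. Hence, if $X,Y,Z$ have leading positions $(i,j),(j,k),(k,i)$, then $\tr(XYZ)$ is the product of the three leading entries and is not zero. So each of the $n_s^3$ monomials of the $s$-th block involves a position that is not leading for the corresponding subspace. A position occurs in $n_s$ monomials, so the block has at least $n_s^2$ such positions. The total number of these positions is the sum of the codimensions of $\mathcal X,\mathcal Y,\mathcal Z$.
\end{proof}

\begin{Lemma}\label{proper}
Let $\mathcal X\subsetneq\Mat_n(K)$ be a proper subspace. Then the restriction of matrix multiplication to $\mathcal X\times\Mat_n(K)$ has rank at least $2\dim\mathcal X$.
\end{Lemma}
\begin{proof}
We may assume that $K$ is algebraically closed and that $\alpha=\dim\mathcal X\geq1$, so $n\geq2$. Let
\[
\tr(XYZ)=\sum_{i=1}^r a_i(X)b_i(Y)c_i(Z),\qquad X\in\mathcal X.
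\]
Here $r\geq n\geq 2$. We prove $r\geq2\alpha$ by induction on $r$, for all proper subspaces at once. For $H\subseteq\{1,\dots,r\}$ let $T_H$ be the subsum over $H$. For a non-zero $w\in K^n$ put
\[
\mathcal Y_w=\{yw^t: y\in K^n\},\qquad \mathcal Z_w=\{Z: w^tZ=0\}.
\]
The whole sum vanishes on $\mathcal X\times\mathcal Y_w\times\mathcal Z_w$. For each $H$, the set of $w$ for which $T_H$ vanishes there is Zariski closed in $K^n\setminus\{0\}$.

Suppose first that, for some proper non-empty $H$, this set is all of $K^n\setminus\{0\}$. Then $T_H(X,yw^t,w'z^t)$, as a bilinear form in $(w,w')$, vanishes whenever $w^tw'=0$, so it is a multiple of $w^tw'$. Therefore $T_H(X,Y,Z)=\tr(\varphi(X)YZ)$ for a linear map $\varphi:\mathcal X\to\Mat_n(K)$. The terms in $H$ compute the multiplication on $\varphi(\mathcal X)$, and the other terms compute it on $(\mathrm{id}-\varphi)(\mathcal X)$. These two subspaces have dimension at most $\alpha$, so they are proper, and their sum contains $\mathcal X$. By induction $r\geq2\alpha$.

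Otherwise we can choose $w$ such that no proper non-empty subsum vanishes on $\mathcal X\times\mathcal Y_w\times\mathcal Z_w$. Let $u$ be the dimension of the sum of the images of the matrices in $\mathcal X$, and let $v$ be the codimension of their common kernel. Then $\alpha\leq uv$. The $a_i$ span $\mathcal X^*$. If all the $b_i$ vanish at $Y$ then $\mathcal XY=0$, and if all the $c_i$ vanish at $Z$ then $Z\mathcal X=0$. So the restrictions of the $b_i$ to $\mathcal Y_w$ and of the $c_i$ to $\mathcal Z_w$ span spaces of dimension at least $v$ and $(n-1)u$. Lemma \ref{split} gives
\[
r\geq\alpha+v+(n-1)u-1.
\]
The number $v+(n-1)u-1$ is at least $uv$ if $v<n$, and also if $v=n>u$. If $u=v=n$ it equals $n^2-1$. In all cases it is at least $\alpha$.
\end{proof}

\subsubsection*{Triangular algebras}
Let $S:U\times V\to W$ be a bilinear map. We denote by $\mathcal A(S)$ the unital associative algebra of the matrices
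\[
\begin{pmatrix}\lambda_1&u&w\\0&\lambda_2&v\\0&0&\lambda_3\end{pmatrix},\qquad\lambda_i\in K,\ u\in U,\ v\in V,\ w\in W,
\]
where $u$ and $v$ are multiplied by means of $S$. With primes on the second factor, the entries of a product are
\begin{equation}\label{prod}
\lambda_i\lambda_i',\qquad\lambda_1u'+u\lambda_2',\qquad\lambda_2v'+v\lambda_3',\qquad\lambda_1w'+S(u,v')+w\lambda_3'.
\end{equation}

\begin{Lemma}\label{algebra}
For all tensors $T$ and $S$ we have
\[
\rk(T\oplus\mathcal A(S))-\rk(\mathcal A(S))\leq\rk(T\oplus S)-\rk(S).
\]
\end{Lemma}
\begin{proof}
Put $\kappa=3+2(\dim U+\dim V+\dim W)$. By (\ref{prod}), $\rk(T\oplus\mathcal A(S))\leq\rk(T\oplus S)+\kappa$. So it is enough to show that $\rk(\mathcal A(S))\geq\rk(S)+\kappa$.

We use Lemma \ref{subst} three times. The variables $\lambda_1',u',w'$ occur only multiplied by $\lambda_1$. We substitute them and then put $\lambda_1=0$. This lowers the rank by at least $1+\dim U+\dim W$. The variables $\lambda_3,v,w$ occur only multiplied by $\lambda_3'$. We substitute them and put $\lambda_3'=0$, which lowers the rank by at least $1+\dim V+\dim W$. The remaining outputs are $\lambda_2\lambda_2'$, $u\lambda_2'$, $\lambda_2v'$ and $S(u,v')$. We eliminate the first three groups, which lowers the rank by at least $1+\dim U+\dim V$ and adds linear combinations of them to the entries of $S(u,v')$. Putting $\lambda_2=\lambda_2'=0$ leaves $S$.
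\end{proof}

\section{Adjoining slices of rank one}\label{adj}
Adjoining a slice of rank one to a tensor raises the rank by at most one, and it allows that slice to be added to the parallel ones for free. In \cite{Sh} \textit{Y. Shitov} showed that many slices of rank one can imitate a single slice of higher rank. We obtain such an imitation from the edges of a graph.

\begin{Lemma}\label{graph}
Let $u=\sum_{i=1}^m\beta_i\otimes\gamma_i\in B\otimes C$, with $m\geq1$, and let $h\geq1$. There are spaces $P,P'$ and a finite family of vectors $b_\eps\in B$, $c_\eps\in C$, $p_\eps\in P$, $p'_\eps\in P'$ with the following properties.
\begin{itemize}
\item[(i)] $\sum_\eps(b_\eps+p_\eps)\otimes(c_\eps+p'_\eps)=u$.
\item[(ii)] If $\sum_\eps\lambda_\eps\,p_\eps\otimes p'_\eps=0$ with $\lambda_\eps\in K$, then the $\lambda_\eps$ are all equal.
\item[(iii)] Let $W$ be any space and let $\lambda_\eps\in W$ satisfy $\rk\big(\sum_\eps\lambda_\eps\otimes p_\eps\otimes p'_\eps\big)<h$. Then there are $\lambda\in W$ and a linear map $\pi:P\to B$ such that
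\[
\sum_\eps\lambda_\eps\otimes(b_\eps+\pi p_\eps)\otimes c_\eps=\lambda\otimes u.
\]
\end{itemize}
The size of the family and the dimensions of $P,P'$ are bounded by a polynomial in $m$ and $h$.
\end{Lemma}
\begin{proof}
Let $H$ be the union of $m$ directed cycles of length $8h$ which share one vertex $o$ and are otherwise disjoint. The first edge of a cycle is the one leaving $o$. Let $\Gamma$ be the directed graph with vertices $(v,s)$, for $v$ a vertex of $H$ and $1\leq s\leq8h$, and with an edge $(v,s)\to(v',s')$ for every edge $v\to v'$ of $H$ and all $s,s'$. The index $\eps$ runs over the edges of $\Gamma$.

A \textit{square} is a cycle of length four in $\Gamma$, ignoring directions, in which two opposite vertices lie over the same vertex of $H$. For each square $z$ fix a way of going around it. Put $z(\eps)=1$ or $-1$ if $\eps$ is traversed forwards or backwards, and $z(\eps)=0$ if $\eps$ is not in $z$. Let $P$ and $P'$ have as bases the vertices of $\Gamma$ and the squares, and set
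\[
p_\eps=\operatorname{head}(\eps)-\operatorname{tail}(\eps),\qquad p'_\eps=\sum_z z(\eps)\,z.
\]
Let $b_\eps=\beta_i$ if $\eps$ lies over the first edge of the $i$-th cycle. Let $c_\eps=\gamma_i$ if $\eps$ has the form $(v,1)\to(v',1)$ and lies over the $i$-th cycle. All other $b_\eps$ and $c_\eps$ are zero.

We have $\sum b_\eps\otimes c_\eps=u$. Since the edges that carry $\gamma_i$ form a closed path, and so does each square, the sums $\sum p_\eps\otimes c_\eps$ and $\sum p_\eps\otimes p'_\eps$ vanish. A square passes over each edge of $H$ equally often in the two directions, so $\sum b_\eps\otimes p'_\eps=0$. This proves (i).

Now let $\lambda_\eps$ be as in (iii). The slice of $\sum\lambda_\eps\otimes p_\eps\otimes p'_\eps$ at the square $z$ is
\[
Y_z=\sum_\eps z(\eps)\,\lambda_\eps\otimes p_\eps .
\]
It involves only the four vertices of $z$, and its coefficient at each of them is the difference of the values of $\lambda$ on the two adjacent edges of $z$. So $Y_z\neq0$ exactly when $\lambda$ is not constant on $z$. Vertex-disjoint squares of this kind give independent slices, so a maximal family of them has at most $h-1$ members. Let $X$ be the set of their vertices. Then $|X|\leq4(h-1)$, and $\lambda$ is constant on every square that avoids $X$.

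Every vertex of $H$ has at least two vertices outside $X$ above it. Hence $\Gamma\setminus X$ is connected, and any two of its edges with a common vertex lie on a square that avoids $X$. So $\lambda_\eps$ has a single value $\lambda$ on all the edges of $\Gamma\setminus X$. Under the hypothesis of (ii) the set $X$ is empty, which proves (ii).

At most $8(h-1)$ edges of the $i$-th cycle of $H$ touch a vertex lying under $X$. Choose an edge $\eta_i$ of this cycle that does not. Put $\pi(v,s)=-\beta_i$ if $v\neq o$ lies on the $i$-th cycle between $o$ and the tail of $\eta_i$, the tail included, and $\pi(v,s)=0$ at all other vertices. Then $b_\eps+\pi p_\eps$ equals $\beta_i$ if $\eps$ lies over $\eta_i$, and is zero if $\eps$ lies over none of the $\eta_i$. The edges over $\eta_i$ avoid $X$, and exactly one of them carries $\gamma_i$. This proves (iii).
\end{proof}

In the next statement a \textit{substitution} is a triple $f$ of projections $A'\oplus A''\to A''$, $B'\oplus B''\to B''$ and $C'\oplus C''\to C''$.

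\begin{Proposition}\label{adjoin}
Let $S_0\in A''\otimes B''\otimes C''$ and
\[
\Lambda\in(A'\otimes B''\otimes C'')\oplus(A''\otimes B'\otimes C'')\oplus(A''\otimes B''\otimes C').
\]
Assume that the maps $A'^*\to B''\otimes C''$, $B'^*\to A''\otimes C''$ and $C'^*\to A''\otimes B''$ given by $\Lambda$ are injective. Then there are spaces $A_S\supseteq A''$, $B_S\supseteq B''$, $C_S\supseteq C''$, a tensor $S\in A_S\otimes B_S\otimes C_S$ and an integer $\nu$ such that
\[
\rk(S-S_0-\Lambda)\leq\nu\qquad\text{and}\qquad\rk(S)\geq\nu+\min_f\rk(S_0+f\Lambda).
\]
Here the first rank is taken in $(A'\oplus A_S)\otimes(B'\oplus B_S)\otimes(C'\oplus C_S)$, and $f$ runs over all substitutions. The new dimensions are bounded by a polynomial in the given ones.
\end{Proposition}
\begin{proof}
Fix $h\geq1$ with $\rk(S_0)\leq h$. Choose a basis $(e_l)$ of $A'$ and write the first component of $\Lambda$ as $\sum_le_l\otimes u_l$. Apply Lemma \ref{graph} to each $u_l$, with new spaces $P_l,P'_l$ that we add to the second and third factors. This gives $u_l=\sum_\eps u_{l\eps}$, where the $u_{l\eps}$ are matrices of rank at most one. Add new basis vectors $g_{l\eps}$ to the first factor. Do the same for the other two components of $\Lambda$, always with new spaces, and put
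\[
S=S_0+\sum_{l,\eps}g_{l\eps}\otimes u_{l\eps}+\cdots,
\]
where the dots stand for the two analogous sums. Let $\nu$ be the total number of terms in the three sums. Then
\[
S-S_0-\Lambda=\sum_{l,\eps}(g_{l\eps}-e_l)\otimes u_{l\eps}+\cdots
\]
has rank at most $\nu$.

The matrices $u_{l\eps}$ are linearly independent. Indeed, by (ii) the coefficients of a relation among them do not depend on $\eps$, and then by (i) we get a relation among the $u_l$, which are independent. So Lemma \ref{subst} applies to the span of the $g_{l\eps}$. The resulting projection does not change the slices adjoined in the other two directions, so we can treat these in turn. We obtain a tensor
\[
S'=S_0+\sum_{l,\eps}\lambda_{l\eps}\otimes u_{l\eps}+\cdots,\qquad\rk(S')\leq\rk(S)-\nu,
\]
in which the new basis vectors $g$ no longer occur. If $\rk(S')\geq h$ we are done, because $f\Lambda=0$ for the substitution that kills $A',B',C'$.

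Assume that $\rk(S')<h$. Fix $l$, and map the second and third factors onto $P_l$ and $P_l'$ by killing all the other summands. This kills $S_0$ and every term that does not come from $u_l$, since each of these has its second or its third factor in the other summands. What is left is $\sum_\eps\lambda_{l\eps}\otimes p_\eps\otimes p'_\eps$, which therefore has rank less than $h$. So (iii) provides a vector $\lambda_l$ and a map $\pi_l:P_l\to B''$. The same holds in the other two directions.

Now project the three factors onto $A'',B'',C''$, using the maps $\pi$ on the spaces $P$ and zero on the spaces $P'$. By (iii) the image of $S'$ is $S_0+\sum_l\bar\lambda_l\otimes u_l+\cdots$, where $\bar\lambda_l\in A''$ is the image of $\lambda_l$. This is $S_0+f\Lambda$ for the substitution with $f_A(e_l)=\bar\lambda_l$, and likewise in the other factors.
\end{proof}

\section{Key Lemma}\label{kl}
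We now construct the partner. For Theorem \ref{main} only the case $A_0=B_0=C_0=0$ is needed, in which $\Theta+S$ is a direct sum and $\sigma$ is the slice rank.

\begin{Lemma}\label{key}
Let $\Theta\in(A'\oplus A_0)\otimes(B'\oplus B_0)\otimes(C'\oplus C_0)$ and let $d=\dim A'+\dim B'+\dim C'$. There are spaces $A_S\supseteq A_0$, $B_S\supseteq B_0$, $C_S\supseteq C_0$ and a tensor $S\in A_S\otimes B_S\otimes C_S$ such that, in $(A'\oplus A_S)\otimes(B'\oplus B_S)\otimes(C'\oplus C_S)$,
\[
\rk(\Theta+S)\leq\rk(S)+d-\sigma(\Theta).
\]
The new dimensions are bounded by a polynomial in the given ones.
\end{Lemma}
\begin{proof}
\textit{Step 1: the construction.} Write $\Theta=\sum_{j=1}^\rho\theta_j$ with $\theta_j=x_j\otimes y_j\otimes z_j$ and $\rho\geq1$. After appending terms with a zero factor, we may assume that the $A'$-components of the $x_j$ span $A'$, and likewise for the $y_j$ and the $z_j$. Let $q$ be the least odd integer greater than $14\rho+d$, and put $w_s=(-1)^{s-1}$ for $1\leq s\leq q$, so that $\sum_sw_s=1$.

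Let $\Xi$ be the space generated by vectors $\xi_{js}$, for $1\leq j\leq\rho$ and $1\leq s\leq q$, subject only to the relations
\[
\sum_{s=1}^qw_s\xi_{js}=0\qquad(1\leq j\leq\rho).
\]
It has dimension $\rho(q-1)$, and any $q-1$ of the $\xi_{js}$ are independent. Put $A''=A_0\oplus\Xi$, $B''=B_0\oplus\Xi$, $C''=C_0\oplus\Xi$, and consider the $\rho q$ simple tensors
\[
\tau_{js}=w_s\,(x_j+\xi_{js})\otimes(y_j+\xi_{js})\otimes(z_j+\xi_{js}).
\]
When we expand and sum over $s$, the terms with exactly one factor $\xi$ cancel. The terms with no factor $\xi$ add up to $\theta_j$, and all the others have at least two factors in $\Xi$. Therefore
\begin{equation}\label{identity}
\sum_{j,s}\tau_{js}=\Theta+S_0+\Lambda,
\end{equation}
with $S_0$ and $\Lambda$ in the spaces of Proposition \ref{adjoin}.

The first component of $\Lambda$ is $\sum_j\bar x_j\otimes Q_j$, where $\bar x_j$ is the $A'$-component of $x_j$ and $Q_j=\sum_sw_s\xi_{js}\otimes\xi_{js}$. Contracting $Q_j$ with the linear form that takes the value $1$ on $\xi_{j1}$ and $\xi_{j2}$, and $0$ on the other generators, gives $\xi_{j1}-\xi_{j2}\neq0$. The $Q_j$ are thus non-zero, and they lie in different summands of $\Xi\otimes\Xi$, so they are independent. Since the $\bar x_j$ span $A'$, the first injectivity hypothesis of Proposition \ref{adjoin} holds. The other two hold by symmetry.

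Let $S$ and $\nu$ be given by that proposition. By (\ref{identity}) we have $\Theta+S=\sum\tau_{js}+(S-S_0-\Lambda)$, so $\rk(\Theta+S)\leq\rho q+\nu$. Also $S_0+f\Lambda=\sum f\tau_{js}-f\Theta$ for every substitution $f$. It remains to prove that, for every $f$,
\begin{equation}\label{goal}
\rk\Big(\sum_{j,s}f\tau_{js}-f\Theta\Big)\geq\rho q-d+\sigma(\Theta).
\end{equation}

\textit{Step 2: a short decomposition contains almost all of the $f\tau_{js}$.} Suppose that (\ref{goal}) fails. Then
\begin{equation}\label{relation}
\sum_{j,s}f\tau_{js}-\sum_jf\theta_j-\sum_{k=1}^rn_k=0,
\end{equation}
with simple tensors $n_k$ and $r<\rho q-d+\sigma(\Theta)\leq\rho q-d+\rho$. We call the $\rho q$ terms $f\tau_{js}$ \textit{old}. We discard the zero terms among the others and call the rest \textit{new}. There are at most $r+\rho\leq\rho q+2\rho-d$ new terms.

The \textit{nullity} of a family of vectors is its cardinality minus the dimension of its span. Modulo $A_0+f_A(A')$, the first factor $f_A(x_j)+\xi_{js}$ of an old term is congruent to $\xi_{js}$. So these factors span a space of dimension at least $\rho(q-1)-\dim A'$, and their nullity is at most $\rho+\dim A'$. For a set of old terms let $\delta$ be the sum of the nullities of its three families of factors. Since the dimension of the span is subadditive, for any partition of the old terms we have
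\[
\sum_{\text{parts}}\delta\leq3\rho+d.
\]

Partition the terms of (\ref{relation}) into minimal non-empty vanishing subsums. Consider a part with $e$ old terms and $p$ new terms. We call it a \textit{match} if $e=p=1$. We claim that every other part satisfies
\begin{equation}\label{part}
e\leq2(p-e)+3\delta.
\end{equation}
This is clear if $e=0$, and also if $e=1$ and $p\geq2$. If $e=1$ and $p=0$ the old term is zero, so $\delta\geq1$ and (\ref{part}) holds. If $e\geq2$, Lemma \ref{split} gives $3e-\delta\leq e+p+1$. Then $p-e+\delta\geq e-1\geq e/2$, and the claim follows.

Matches contribute nothing to the sum of the numbers $p-e$, which is at most $2\rho-d$. Adding up (\ref{part}), we find that at most $2(2\rho-d)+3(3\rho+d)=13\rho+d$ old terms are unmatched. At most $\rho$ more are matched with one of the $f\theta_j$. Let $E$ index the old terms that are not matched with one of the $n_k$, and from now on put $e=|E|$. Then $e\leq14\rho+d<q$. Cancelling the other $\rho q-e$ old terms in (\ref{relation}) gives
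\begin{equation}\label{small}
\rk\Big(\sum_{(j,s)\in E}f\tau_{js}-f\Theta\Big)\leq r-\rho q+e.
\end{equation}

\textit{Step 3: the remaining terms.} The tensor in (\ref{small}) is the image of $(-\Theta)\oplus I_e$ under a triple of linear maps. The first of them,
\[
\psi_A:A'\oplus A_0\oplus K^E\to A'',
\]
agrees with $f_A$ on $A'\oplus A_0$ and sends the basis vector indexed by $(j,s)$ to $w_s(f_A(x_j)+\xi_{js})$. The other two are defined in the same way, without the sign. The image of $\psi_A$ contains $A_0$ and the vectors $\xi_{js}$ with $(j,s)\in E$, which are independent because $e<q$. Hence $N_A=\ker\psi_A$ has dimension at most $\dim A'$. It meets $A_0$ trivially, because $f_A$ is the identity on $A_0$.

The three kernels are therefore admissible in (\ref{sigma}), and their dimensions add up to at most $d$. By Lemma \ref{unit} and (\ref{small}),
\[
\sigma(\Theta)+e\leq\sigma\big((-\Theta)\oplus I_e\big)\leq d+r-\rho q+e.
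\]
This contradicts $r<\rho q-d+\sigma(\Theta)$, and (\ref{goal}) is proved. Finally, $\rho$ can be taken polynomial in the given dimensions, and then so are $q$ and the dimensions of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
Given $A',B',C'$ and $\Theta$, let $S$ be as in Lemma \ref{key}. Since $T\oplus S=(T-\Theta)+(\Theta+S)$, we have
\[
\rk(T\oplus S)-\rk(S)\leq\rk(T-\Theta)+d-\sigma(\Theta).
\]
This gives the inequality $\leq$ in (\ref{mainformula}), with a partner of polynomial size. Taking $\Theta=T$, with zero auxiliary spaces, gives (\ref{upper}).

Conversely, let $S\in A_S\otimes B_S\otimes C_S$ be arbitrary. Enlarging the spaces, we may assume that each has dimension at least $a+b+c$. Take a shortest decomposition
\begin{equation}\label{dec}
T\oplus S=\sum_{i\in E}t_i,\qquad t_i=(a_i+\alpha_i)\otimes(b_i+\beta_i)\otimes(c_i+\gamma_i),
\end{equation}
with $a_i\in A$, $\alpha_i\in A_S$, and so on. Let $r_A,r_B,r_C$ be the rank functions of the families $(a_i)$, $(b_i)$, $(c_i)$. Choose $F\subseteq E$ minimizing $|E\setminus F|+r_A(F)+r_B(F)+r_C(F)$, and put $G=E\setminus F$. Comparison with $F=E$ shows that $|G|\leq a+b+c$.

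Let $A',B',C'$ be the spans of the $a_i,b_i,c_i$ with $i\in F$, and let $d$ be the sum of their dimensions. By the choice of $F$, every $F'\subseteq F$ satisfies $|F\setminus F'|+r_A(F')+r_B(F')+r_C(F')\geq d$. So, by Lemma \ref{union}, $F$ contains pairwise disjoint sets $J_A,J_B,J_C$ that index bases of $A',B',C'$.

Identify $A_0$ with a subspace of $A_S$ that contains the $\alpha_i$ with $i\in G$, and do the same for $B_0$ and $C_0$. Put
\[
\Theta=T-\sum_{i\in G}t_i=\sum_{i\in F}t_i-S.
\]
By the first expression $\Theta$ has its first factor in $A\oplus A_0$, and by the second in $A'\oplus A_S$. The same holds for the other factors. Hence $\Theta\in(A'\oplus A_0)\otimes(B'\oplus B_0)\otimes(C'\oplus C_0)$, and $\rk(T-\Theta)\leq|G|$.

Let $N$ attain $\sigma(\Theta)$. The space $N_A$ maps injectively to $A'$. So $N_A$, together with $\dim A'-\dim N_A$ suitable vectors $a_i+\alpha_i$ with $i\in J_A$, spans a complement of $A_S$ in $A'\oplus A_S$. Let $f_A$ be the projection onto $A_S$ along this complement, and define $f_B,f_C$ likewise. Then $S=\sum_{i\in F}ft_i-f\Theta$. At least $d-\dim N_A-\dim N_B-\dim N_C$ of the $ft_i$ vanish, and $\rk(f\Theta)\leq\rk(\Theta\bmod N)$. Thus $\rk(S)\leq|F|-d+\sigma(\Theta)$, and
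\[
\rk(T\oplus S)-\rk(S)\geq|G|+d-\sigma(\Theta)\geq\rk(T-\Theta)+d-\sigma(\Theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first show that, for every $n\geq1$,
\begin{equation}\label{lower}
\mrk(M_n)\geq\min\big(\rk(M_n),2n^2\big).
\end{equation}
Take a shortest decomposition (\ref{dec}) of $M_n\oplus S$. Let $J_A,J_B\subseteq E$ be disjoint sets such that $(a_i)_{i\in J_A}$ and $(b_i)_{i\in J_B}$ are independent and $|J_A|+|J_B|$ is as large as possible. There are projections onto $A_S$ and $B_S$ that kill the first factors indexed by $J_A$ and the second factors indexed by $J_B$. Together with the projection onto $C_S$ that kills $C$, they map $M_n\oplus S$ to $S$. By Lemma \ref{union} there is $F\subseteq E$ with
\[
\rk(M_n\oplus S)-\rk(S)\geq|J_A|+|J_B|=|E\setminus F|+2n^2-\dim\mathcal X-\dim\mathcal Y,
\]
where $\mathcal X$ and $\mathcal Y$ are the common kernels in $\Mat_n(K)$ of the $a_i$ and of the $b_i$ with $i\in F$.

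By transposition we may assume $\dim\mathcal X\geq\dim\mathcal Y$. The terms $a_i\otimes b_i\otimes c_i$ with $i\notin F$ compute the multiplication on $\mathcal X\times\Mat_n(K)$. If $\mathcal X$ is a proper subspace, Lemma \ref{proper} gives $|E\setminus F|\geq2\dim\mathcal X$, and the right-hand side is at least $2n^2$. Otherwise $|E\setminus F|\geq\rk(M_n)$, and the right-hand side is at least $\rk(M_n)$. This proves (\ref{lower}).

Now let $n\geq3$. By (\ref{blaser}) we have $\rk(M_n)>2n^2$, so $\mrk(M_n)\geq2n^2$. Apply Lemma \ref{key} to $\Theta=M_n$, with zero auxiliary spaces and the standard decomposition into $n^3$ terms. Here $d=3n^2$, and $\sigma(\Theta)=n^2$ by Lemma \ref{slice}. We get a tensor $S_n$ with
\[
\rk(M_n\oplus S_n)\leq\rk(S_n)+2n^2.
\]
In Proposition \ref{adjoin} we may take $h=\rho(q+1)$, and we may decompose the slices of $\Lambda$ by means of the formula for $Q_j$. With these choices $S_n$ is written down with integer coefficients that do not depend on $K$. By Lemma \ref{algebra}, the algebra $\mathcal A_n=\mathcal A(S_n)$ satisfies the same inequality, and equality holds because $\mrk(M_n)\geq2n^2$.
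\end{proof}

Let us call a tensor $T$ \textit{additive} if $\rk(T\oplus S)=\rk(T)+\rk(S)$ for all $S$, that is, if $\mrk(T)=\rk(T)$.

\begin{Corollary}\label{cor}\leavevmode
\begin{itemize}
\item[(i)] Over any field, let $\mathcal A=\Mat_{n_1}(K)\times\dots\times\Mat_{n_t}(K)$, and let $t_0$ be the number of indices with $n_i\leq2$. Then $\mrk(\mathcal A)=2\dim\mathcal A-t_0$, and $\mathcal A$ is additive if and only if $t_0=t$.
\item[(ii)] For $n\geq6$, a general tensor in $\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$ has marginal rank at most $2n$ and is not additive.
\item[(iii)] The marginal rank is computable, and additivity is decidable, for tensors over a finite field, and for tensors with rational entries considered over $\mathbb R$ or over $\mathbb C$.
\end{itemize}
\end{Corollary}
\begin{proof}
(i) The definition of $\mrk$ gives
\[
\mrk(T)+\mrk(T')\leq\mrk(T\oplus T')\leq\rk(T)+\mrk(T').
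\]
We have $\rk(M_1)=1$ and $\rk(M_2)=7$ \cite{S,AS}. So (\ref{lower}) and the first inequality give $\mrk(\mathcal A)\geq2\dim\mathcal A-t_0$. For the converse, let $T$ be the sum of the factors with $n_i\leq2$ and $T'$ the sum of the others, and apply (\ref{upper}) and Lemma \ref{slice} to $T'$. If $t_0=t$, then $\rk(\mathcal A)\leq2\dim\mathcal A-t_0$, so $\mathcal A$ is additive. If $n_i\geq3$ for some $i$, then
\[
\rk(\mathcal A)\geq\rk(M_{n_i})+\sum_{j\neq i}\mrk(M_{n_j})>2\dim\mathcal A-t_0.
\]

(ii) The tensors of slice rank less than $n$ form a Zariski closed set, which does not contain $I_n$. So a general tensor has slice rank $n$, and (\ref{upper}) gives the bound $2n$. By a dimension count its rank is at least $n^3/(3n-2)$, which exceeds $2n$ for $n\geq6$.

(iii) All the spaces in (\ref{sigma}) and (\ref{mainformula}) have dimension at most $2(a+b+c)$. Hence $\mrk(T)\leq k$ and $\rk(T)\leq k$ are first-order conditions on the entries of $T$. They can be decided by exhaustive search over a finite field, and by quantifier elimination over $\mathbb R$ and $\mathbb C$.
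\end{proof}

\begin{Remark}
Theorem \ref{main} gives no new bound on $\rk(M_n)$ itself. It shows that an argument for a lower bound greater than $2n^2$, such as those of \cite{B,B1,L,MR}, cannot be extended to allow an arbitrary direct summand. The algebra $\mathcal A_n$ is very large and is not semisimple, and we do not settle whether the rank is additive when both summands are matrix multiplications, a problem recalled in \cite{SB}. For border rank, additivity already fails for two rectangular matrix multiplications \cite{Sc}.
\end{Remark}

\end{document}
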